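# The Size of Non-Anticipativity Formulations in Multistage Stochastic Programs with Incomplete Scenario Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under endogenous uncertainty, non-anticipativity constraints (NACs) are written for pairs of scenarios. Minimum cardinality sets of pairs can be computed, but for an incomplete set of $n$ scenarios they may contain every pair. We study how many constraints are needed when auxiliary variables are allowed. For every scenario set, with instantaneous or gradual realization, we give an exact mixed-integer linear model whose size grows as $n\log n$ and which has no new integer variables. If the model must also retain the continuous relaxation of the pairwise big-M constraints, there is a threshold in the number $d$ of uncertain parameters. Size $n^{1+o(1)}$ suffices when $d=o(\log n)$. When $d/\log n\to\infty$, almost every sample of scenarios requires size $n^{2-o(1)}$, for linear, second-order cone and semidefinite formulations alike. A formulation that is smaller by a power of $n$ leaves almost every pair of scenarios nearly unconstrained in its relaxation.

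**Keywords:** Stochastic programming, Endogenous uncertainty, Non-anticipativity constraints, Extended formulations

## 1. Introduction

A multistage stochastic program (MSSP) represents uncertainty by a finite set of scenarios and keeps a copy of the decisions for each of them. Uncertainty is *exogenous* when it is revealed at known times, and *endogenous* when the decisions determine what is observed. An endogenous parameter may be revealed all at once or *gradually*, as when a drug passes through successive clinical trials.

Two scenarios must receive the same decisions until an observation separates them. With endogenous uncertainty that moment is not known in advance, so the requirement is written as a conditional constraint for each pair of scenarios. These non-anticipativity constraints (NACs) often make up most of the model. Many are redundant, and a minimum set of pairs can be found even for an incomplete scenario set with gradual realization (Christian et al., 2019).

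A minimum set of pairs, however, need not give a small model. We will see that for a random sample with many parameters it contains all $\binom n2$ pairs. This raises the question of whether quadratic growth is inherent in non-anticipativity or comes only from writing it pair by pair.

In this paper we answer that question for two kinds of model. An *exact* formulation has the correct integer solutions. A *strong* formulation also retains the continuous relaxation of the pairwise big-M constraints. Table 1 summarizes the results for $n$ scenarios and $d$ uncertain parameters.

**Table 1.** Growth with the number of scenarios. The upper bounds omit a factor for the size of a single scenario's data and decisions.

| | $d=o(\log n)$, worst case | $d/\log n\to\infty$, random sample |
|---|---|---|
| Minimum set of pairs | $\Theta(n^2)$ for $d\ge4$ | $\binom n2$ |
| Exact formulation | $O(n\log n)$ (Theorem 2) | $O(n\log n)$ (Theorem 2) |
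| Strong formulation | at most $n^{1+o(1)}$ (Theorem 4) | at least $n^{2-o(1)}$ (Theorem 10) |

The main result is the lower bound. It needs no complexity assumption, and it allows arbitrary auxiliary variables, real coefficients and semidefinite constraints. Its proof attaches a graph on the scenarios to every formulation. Each constraint contributes few edges, and a pair that is not an edge is almost unconstrained.

Section 1.1 reviews earlier work, and Section 2 sets up the model. Section 3 constructs the two small formulations. Section 4 proves the lower bound, and Section 5 concludes.

### 1.1. Review of the Literature on NAC Reduction and Formulation Size

Goel and Grossmann (2006) showed that, for a Cartesian product of outcomes, it suffices to link scenarios that differ in one parameter. Colvin and Maravelias (2008, 2010) obtained further reductions and a branch-and-cut method for clinical trial planning. The product structure is lost when scenarios are sampled, as in Solak et al. (2010).

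For arbitrary scenario sets, Boland et al. (2016) characterized the minimal sufficient sets of NACs and established their matroid structure. Related reductions are due to Hooshmand and MirHassani (2016) and Apap and Grossmann (2017). The SNAC algorithm of Christian et al. (2019) treats gradual realization directly, in time $O(|\mathcal C|n^3)$, where $\mathcal C$ is the family of permissible event sets. All of these methods select scenario pairs.

Other authors change the model. Pantuso (2021) gave a node formulation, and Herrala et al. (2023) used influence diagrams. Ma et al. (2024) identified the quadratic size as the limitation of the pairwise model and replaced that model by a specialized branch-and-bound method. We know of no earlier subquadratic exact formulation for arbitrary scenario sets, and of no lower bound for NACs outside the pairwise framework.

Our constructions use established tools. Sorting is a classical way to check consistency (Gurevich and Shelah, 1989), and circuits can be written as linear inequalities (Valiant, 1982; Yannakakis, 1991). Goemans (2015) used sorting networks in an extended formulation. Section 3.3 adapts the multidimensional divide-and-conquer method of Bentley (1980).

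Lower bounds for extended formulations begin with Yannakakis (1991). Arguments based on signed densities appear in Chan et al. (2016), Lee et al. (2015) and Kothari and Lin (2026). Pelleriti and Pokutta (2026a,b) obtained exponential bounds from bounded independence, and a near-cubic bound for the spanning tree polytope. We also use a signed density and a form of limited independence. The additional step here is to split the density into one part for each scenario of a pair, so that a constraint is effective only if it detects both parts. This gives the exponent 2. The proof of our moment inequality follows the method of Pisier (2000).

## 2. Problem Formulations and Background

### 2.1. MSSPs with gradually realized uncertainty

Each parameter $i\in[d]=\{1,\dots,d\}$ has a finite rooted tree. Its leaves are the possible outcomes, and its internal nodes are *events*. A scenario $s$ selects a leaf $s_i$ of each tree. The scenario set $S$ is any set of $n\ge2$ scenarios.

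An event $e$ of parameter $i$ has a *result* $\omega_e(s)$ in scenario $s$. This is the child of $e$ on the path to $s_i$, or the symbol $\bot$ if $s_i$ is not below $e$. Instantaneous realization corresponds to a tree with one event. Any other finite system of observations fits this model if each observation is treated as a parameter.

Write $\wedge$ for the lowest common ancestor. The differentiating events of two scenarios are
$$\Psi(r,s)=\{r_i\wedge s_i : i\in[d],\ r_i\ne s_i\}.$$
Every event in $\Psi(r,s)$ has different results in $r$ and $s$. Conversely, every event with different results lies at or below an event in $\Psi(r,s)$.

For $t\in[T]$, let $x^t_s\in[0,1]^a$ be the scaled decisions in scenario $s$. Let $z^t_{e,s}\in[0,1]$ indicate whether $e$ has occurred before these decisions are made. The indicators for the next period are included among the current decisions. Thus, in every scenario,
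$$
z^1_s=0,\qquad z^t_s\le z^{t+1}_s,\qquad z^t_{e,s}\le z^t_{\mathrm{parent}(e),s},\qquad z^{t+1}_s\text{ is a fixed subvector of }x^t_s, \tag{1}
$$
wherever the terms are defined. A *policy* is a point $(x,z)$ that satisfies the bounds and (1) and has binary $z$. It is *non-anticipative* if, for all $t$ and $r\ne s$,
$$
\sum_{e\in\Psi(r,s)}z^t_{e,r}=0\quad\Longrightarrow\quad x^t_r=x^t_s. \tag{2}
$$
An application adds its own constraints, such as resource limits, or fixed indicators for exogenous events.

The big-M form of (2) is
$$
x^t_{r,l}-x^t_{s,l}\le\sum_{e\in\Psi(r,s)}z^t_{e,\pi(e,r,s)}\qquad(r\ne s,\ t\in[T],\ l\in[a]). \tag{3}
$$
Here $\pi(e,r,s)\in\{r,s\}$ specifies the scenario in which an indicator is read. We call $\pi$ a *reading*. For $T=2$ all readings define the same polyhedron, since the first-period constraints make $z^2_s$ independent of $s$.

The information available in scenario $s$ at time $t$ is its *key*
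$$K^t_s=\{(e,\omega_e(s)):z^t_{e,s}=1\}.$$

**Lemma 1.** *For a policy and any fixed reading, the following are equivalent: condition (2); inequalities (3); and the condition that $K^t_r=K^t_s$ implies $x^t_r=x^t_s$ for all $t,r,s$.*

*Proof.* If $K^t_r=K^t_s$, then no event of $\Psi(r,s)$ has occurred in either scenario. Hence each of (2) and (3) implies the key condition.

Now assume the key condition. Pairs with equal keys satisfy (2) and (3). Suppose $K^t_r\ne K^t_s$, and let $u\le t$ be the first period in which the keys differ. Then $u>1$ and $x^{u-1}_r=x^{u-1}_s$, so $z^u_r=z^u_s$. Some event with different results has therefore occurred in both scenarios by period $u$. By (1), some $e\in\Psi(r,s)$ has $z^t_{e,r}=z^t_{e,s}=1$. Then (2) is vacuous, and the right side of (3) is at least 1. ∎

### 2.2. Exact and strong formulations

**Definition 1.** A *formulation* adds to the bounds and (1) any number of real auxiliary variables $y$, any number of linear equations, and a finite list of constraints on $w=(x,z,y)$. Each constraint is of one of two kinds:

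- a *convex block* $\Lambda(w)\in X$, where $\Lambda$ is affine and $X\subseteq\mathbb R^\rho$ is convex;
- a *matrix inequality* $V(w)\succeq0$, where $V$ is an affine map to the real symmetric $\rho\times\rho$ matrices.

The *size* of the formulation is the sum of $\rho^2$ over the list. Its continuous feasible set is denoted by $Q$.

The size of a linear formulation is its number of inequalities. The size of a semidefinite formulation is its number of matrix entries. A second-order cone of dimension $\rho$ splits into three-dimensional cones of total size $O(\rho)$.

**Definition 2.** A formulation is *valid* if every non-anticipative policy extends to a point of $Q$. A valid formulation is *exact* if every point of $Q$ with binary $z$ satisfies (2). A valid formulation is *strong* if, for some reading, every point of $Q$ satisfies (3).

By Lemma 1, strong formulations are exact. System (3) is itself strong and has size $Tan(n-1)$.

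### 2.3. An Illustrative Example

We use the manufacturing example of Christian et al. (2019). Each product has $H$ ordered processing stages. Outcome $j\le H$ means a defect at stage $j$, and outcome $H+1$ means success. The events of a product are its stages, and they form a path in its tree.

Take four products and the $n=2H$ scenarios
$$r^u=(u,\,H+1-u,\,H+1,\,H+1),\qquad s^v=(H+1,\,H+1,\,v,\,H+1-v),\qquad u,v\in[H].$$
Suppose that the first $u-1$, $H-u$, $v-1$ and $H-v$ events of the four products have occurred. The only scenarios without an observed defect are $r^u$ and $s^v$. A policy that now acts differently in $r^u$ alone violates only the NAC of this pair. Every sufficient set therefore contains at least $n^2/4$ pairs, although $d=4$.

## 3. The Proposed Formulations for Scenario Subsets

### 3.1. Sorting-based model for NACs

By Lemma 1, it suffices to compare the decisions of scenarios with equal keys. After the scenarios are sorted by key, only neighbors need to be compared. The keys depend on the decisions, so the sorting has to take place inside the model.

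Assign distinct nonzero binary codes to the results of each event. If $e$ has $\deg(e)$ children, then $\lceil\log_2(\deg(e)+2)\rceil$ bits suffice. Let $b$ be the total number of bits over all events. With pass/fail events, $b$ is twice the number of events.

Encode $K^t_s$ by concatenating the strings $z^t_{e,s}\cdot\mathrm{code}(\omega_e(s))$. Each bit is either the constant 0 or an existing variable. Two encodings are equal exactly when the keys are equal.

The only building block is the *selector*
$$
|y-v_0|\le u,\qquad |y-v_1|\le1-u. \tag{4}
$$
For $u\in\{0,1\}$ and $v_0,v_1\in[0,1]$, these four linear inequalities have the unique solution $y=v_u$. Together with the constants 0 and 1, selectors express NOT, AND and OR.

A sorting network is a fixed sequence of compare-and-exchange operations that sorts every list of $n$ keys. Networks with $O(n\log n)$ comparators exist (Ajtai et al., 1983). The simple network of Batcher (1968) has $O(n\log^2n)$.

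**Algorithm 1. Generation of NACs by sorting.** For each period $t$:

1. Place the record $(K^t_s,x^t_s)$ of each scenario on one input of a sorting network.
2. For each comparator, use $O(b)$ selectors to compute a bit that indicates whether its two keys are out of lexicographic order.
3. Use $2(a+b)$ selectors controlled by this bit to produce the two output records.
4. For each $j<n$, use $O(b)$ selectors to compute a bit $u_j$ that indicates whether the final keys in positions $j$ and $j+1$ differ.
5. Impose $|\hat x_{j,l}-\hat x_{j+1,l}|\le u_j$ for $j<n$ and $l\in[a]$, where $\hat x_j$ is the decision vector in final position $j$.

**Theorem 2.** *Every scenario set has an exact linear formulation with $O(T(a+b)\,n\log n)$ inequalities and auxiliary variables. All auxiliary variables are continuous, and each inequality contains at most three variables.*

*Proof.* Apply Algorithm 1 to a network with $O(n\log n)$ comparators. The counts follow from the construction.

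Fix a policy and consider the selectors in order. Each control bit is a Boolean function of the keys, and each data input lies in $[0,1]$. By induction, the constraints (4) have a unique solution, in which every auxiliary variable has its intended value.

The final records are therefore a permutation of the original records, sorted by key. Records with equal keys are consecutive. Step 5 equates their decisions and places no restriction on neighbors with different keys. The constraints thus hold exactly when the key condition of Lemma 1 holds. ∎

**Remark 1.** The network depends only on $n$, and no event sets are enumerated. With Batcher's network, both the size and the generation time are $O(T(a+b)n\log^2n)$.

### 3.2. Illustration for the Manufacturing Example

Christian et al. (2019) consider two products with $H=3$ and the scenarios $(1,1)$, $(4,3)$, $(2,1)$, $(3,2)$, $(4,1)$ and $(3,3)$. Suppose that both first stages are complete, and write F for a defect and P for a pass. The network produces the groups
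$$\mathrm{FF}:(1,1)\qquad\mathrm{PF}:(2,1),(4,1)\qquad\mathrm{PP}:(4,3),(3,2),(3,3).$$
Three of the five neighbor comparisons force equality. A different schedule sends different scenarios to the same five comparisons.

### 3.3. A strong formulation for few parameters

For $G,H\subseteq S$, call the rectangle $G\times H$ *simple for parameter $i$* if one of the following holds on all of it:

- $r_i=s_i$;
- $r_i\ne s_i$, and $r_i\wedge s_i$ depends only on $r$;
- $r_i\ne s_i$, and $r_i\wedge s_i$ depends only on $s$.

**Lemma 3.** *Let $\ell=\lceil\log_2 2n\rceil$. The set $S\times S$ can be partitioned into rectangles $G\times H$ that are simple for all parameters, with*
$$\sum(|G|+|H|)\le 2n\,3^d\binom{\ell+d}{d}.$$

*Proof.* Treat the two sides of a rectangle as disjoint sets of elements, and discard empty rectangles. We describe a recursion that partitions $G\times H$ into rectangles simple for parameters $1,\dots,j$. For $j=0$ it returns its input.

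For $j\ge1$, put $M=|G|+|H|$. Let $c$ be the deepest node of tree $j$ whose subtree contains the outcomes of more than $M/2$ elements. Let $U_0$ be the set of elements outside this subtree, so $|U_0|<M/2$.

If $c$ is a leaf, let $U_1$ contain the remaining elements. Otherwise, group the remaining elements by the child of $c$ above them. Each group has at most $M/2$ elements. While there are at least four groups, merge the two smallest, which preserves this bound. We obtain at most three groups $U_1,U_2,U_3$.

Consider the rectangle $(G\cap U_g)\times(H\cap U_h)$. If $g\ne h$, then $r_j\ne s_j$ on it. The ancestor $r_j\wedge s_j$ equals $r_j\wedge c$ if $g=0$, equals $s_j\wedge c$ if $h=0$, and equals $c$ otherwise. The rectangle is thus simple for $j$. The same is true when $c$ is a leaf and $g=h=1$. On these rectangles we recurse with $j-1$. Every other rectangle has at most $M/2$ elements, and on it we recurse with $j$.

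Let $f(\ell,j)$ be the largest number of output rectangles containing one element when $M\le2^\ell$. Then $f(\ell,0)\le1$, $f(0,j)=0$, and
$$f(\ell,j)\le f(\ell-1,j)+3f(\ell,j-1).$$
Pascal's identity gives $f(\ell,j)\le3^j\binom{\ell+j}{j}$. Apply this to the $2n$ elements of $S\times S$. ∎

**Theorem 4.** *Every scenario set has a strong linear formulation of size at most $2Tan\,3^d\binom{\ell+d}{d}$. This is $O(Tan\log^dn)$ for fixed $d$, and $Ta\,n^{1+o(1)}$ for $d=o(\log n)$, however many stages and outcomes the parameters have.*

*Proof.* Consider a rectangle $G\times H$ of Lemma 3. For each parameter with $r_i\ne s_i$, read the indicator of $r_i\wedge s_i$ on a side that determines this event. The right side of (3) then has the form $u^t(r)+v^t(s)$. Here $u^t(r)$ is a sum of indicators that depends only on $r$, and likewise for $v^t(s)$.

For each rectangle and each $t$ and $l$, introduce one variable $y$ and impose
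$$x^t_{r,l}-u^t(r)\le y\quad(r\in G),\qquad y\le x^t_{s,l}+v^t(s)\quad(s\in H).$$
Eliminating $y$ gives exactly the inequalities (3) for this rectangle, with trivial inequalities when $r=s$. By Lemma 1 the formulation is valid, and hence strong.

Lemma 3 gives the size. The last claim follows from $3^d\binom{\ell+d}{d}\le\big(3\mathrm e(1+\ell/d)\big)^d$, whose logarithm is $o(\ell)$ when $d=o(\ell)$. ∎

In the example of Section 2.3, this replaces at least $n^2/4$ pairs by $O(n\log^4n)$ inequalities per period and decision coordinate.

## 4. A Lower Bound for Sampled Scenario Sets

Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. Assume that $T\ge2$ and that some second-period decision coordinate is not an indicator. We abbreviate this coordinate in scenario $s$ to $x_s$.

**Definition 3.** A *$\delta$-sample* consists of $n$ independent draws from a distribution under which the parameters are independent, and the root event of each parameter has two results, labelled $+$ and $-$, that each have probability at least $\delta$.

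Further results and later events are unrestricted. The first-phase probabilities in the clinical trial data of Christian et al. (2019) satisfy the condition with $\delta=0.3$.

Put $\eta=\varepsilon/100$, and let $q$ be the smallest even integer with $q\ge3/\eta$. Define the constants
$$
\beta=\frac1{2\delta^2},\qquad c_0=\frac{\eta}{4\ln(1/\delta)},\qquad\gamma=\tfrac12\mathrm e^{-2q/c_0},\qquad C=\frac{2(2q+1)\beta^{2q}}{\gamma^2}.
$$
We assume $d\ge C\ln n$ and use only the first $m=\lceil C\ln n\rceil$ parameters. Throughout, $n$ is sufficiently large in terms of $\varepsilon$ and $\delta$.

Let $k$ be the largest odd integer with $L:=(2\beta)^k\le n^\eta$. Then $k\ge c_0\ln n$. Since $2\beta\ge4$, we have
$$
(2\gamma)^{k/2}\le n^{-q},\qquad 2^k\le n^{\eta/2}. \tag{5}
$$

### 4.1. Test policies and properties of the sample

Let $\sigma_i(s)=-1$ if the root event of parameter $i$ has result $-$ in $s$, and let $\sigma_i(s)=1$ otherwise.

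For $p\in[m]^k$, *test policy $p$* triggers the root events of $p_1,\dots,p_k$ in the first period and then acts on the parity of the results. In every scenario and every period $t\ge2$, the root indicator of parameter $i\le m$ is $z_i(p)$, and the decision $x_s$ is $x_s(p)$, where
$$
z_i(p)=1-\prod_{j=1}^k\mathbf 1[p_j\ne i],\qquad x_s(p)=\frac12\Big(1+\prod_{j=1}^k\sigma_{p_j}(s)\Big).
$$
All other indicators are zero, as are all other decisions not fixed by (1). These policies are non-anticipative by Lemma 1. The symbol $\mathbb E$ denotes the uniform average over $p\in[m]^k$.

Let $g^\pm_i(s)$ be the indicator that root $i$ has result $\pm$ in $s$, divided by the probability of that result. These functions have mean 1 over a random scenario and are bounded by $1/\delta$. Define
$$
\begin{aligned}
o_i(r,s)&=\tfrac12\big(g^+_i(r)g^+_i(s)-g^-_i(r)g^-_i(s)\big),\\
\psi_i(s)&=\tfrac12\big(g^+_i(s)-g^-_i(s)\big),\\
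\varphi_i(r,s)&=\tfrac12\big(o_i(r,s)+\psi_i(r)-\psi_i(s)\big).
\end{aligned}
$$
The following facts are immediate from the definitions.

- If $o_i(r,s)\ne0$, then root $i$ has the same result in $r$ and $s$, and the sign of $o_i(r,s)$ is $\sigma_i(r)=\sigma_i(s)$.
- For independent random $r$ and $s$, the mean of $|o_i(r,s)|$ is 1.
- For fixed $s$ and random $r$, the means of $o_i(r,s)$ and $\psi_i(r)$ are $\psi_i(s)$ and 0. Hence the mean of $\varphi_i(r,s)$ is 0.
- We have $o_i(r,s)=\varphi_i(r,s)+\varphi_i(s,r)$, and both $|o_i|$ and $|\varphi_i|$ are at most $\beta$.

Write $\langle f_i\rangle=\frac1m\sum_{i\le m}f_i$. An *arc* is an ordered pair of distinct draws from the sample.

**Lemma 5.** *With probability $1-O(1/n)$, a $\delta$-sample has the following properties.*

1. *If $\alpha_1,\dots,\alpha_q$ are arcs and the first scenario of $\alpha_1$ occurs in none of $\alpha_2,\dots,\alpha_q$, then $|\langle\varphi_i(\alpha_1)\cdots\varphi_i(\alpha_q)\rangle|\le\gamma$.*
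2. *Every arc $(r,s)$ satisfies $|\langle\varphi_i(r,s)\rangle|\le\gamma$, $|\langle\varphi_i(r,s)\sigma_i(s)\rangle|\le\gamma$ and $\langle|o_i(r,s)|\rangle\ge1/2$.*
3. *For any three distinct draws $r,s,u$, some root event has result $+$ in $r$ and $s$ and result $-$ in $u$. In particular, the sampled scenarios are distinct.*

*Proof.* Each quantity in parts 1 and 2 is an average of $m$ independent variables bounded in absolute value by $\beta^q$. The last average has mean 1. The others have mean 0, as is seen by conditioning on all draws except the first scenario of the first arc.

By Hoeffding's inequality, a deviation larger than $\gamma\le1/2$ has probability at most $2\exp(-m\gamma^2/(2\beta^{2q}))\le2n^{-2q-1}$. There are at most $n^{2q}+3n^2$ averages. Part 3 fails with probability at most $n^3\exp(-\delta^3m)\le1/n$, because $\delta^3C\ge4$. ∎

Fix a sample with these properties. For each arc define two functions of $p$:
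$$
O_{rs}=\prod_{j=1}^k o_{p_j}(r,s),\qquad
A_{rs}=\sum_{\substack{I\subseteq[k]\\|I|>k/2}}\ \prod_{j\in I}\varphi_{p_j}(r,s)\prod_{j\notin I}\varphi_{p_j}(s,r).
$$
The function $O_{rs}$ is supported on test policies that do not distinguish $r$ from $s$. Where it is positive, $x_r=x_s=1$. Where it is negative, $x_r=x_s=0$. Since $k$ is odd, expanding the product gives
$$
O_{rs}=A_{rs}+A_{sr},\qquad|A_{rs}|\le L. \tag{6}
$$
The next lemma shows that $A_{rs}$ is nearly orthogonal to certain functions that do not involve $r$.

**Lemma 6.** *(a) For arcs as in part 1 of Lemma 5, $|\mathbb E[A_{\alpha_1}\cdots A_{\alpha_q}]|\le L^qn^{-q}$.*

*(b) For every arc $(r,s)$ and every $f\in\{1,\ x_s,\ 1-x_s,\ z_1,\dots,z_m\}$, we have $|\mathbb E[A_{rs}f]|\le1/n$.*

*Proof.* (a) Expand the product into at most $2^{kq}$ terms. The coordinates of $p$ are independent, so the average of each term is a product of $k$ factors of the form $\langle\varphi_i(\alpha_1')\cdots\varphi_i(\alpha_q')\rangle$. Here each $\alpha_l'$ is $\alpha_l$ or its reversal.

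Every factor has absolute value at most $\beta^q$. More than $k/2$ factors have $\alpha_1'=\alpha_1$, and these have absolute value at most $\gamma$. The total is at most $L^q\gamma^{k/2}$, and (5) applies.

(b) Let $f_i$ be one of $1$, $\sigma_i(s)$ or $\mathbf 1[i\ne i_0]$, for a fixed $i_0\in[m]$. In each case $|\langle\varphi_i(r,s)f_i\rangle|\le\gamma+\beta/m\le2\gamma$. The same expansion gives
$$\Big|\mathbb E\Big[A_{rs}\prod_jf_{p_j}\Big]\Big|\le L(2\gamma)^{k/2}\le Ln^{-q}.$$
Each function in (b) is a combination of at most two such products, with coefficients of absolute value at most 1. Finally, $2Ln^{-q}\le1/n$. ∎

Call a set $F$ of arcs *private* if the first scenario of each arc occurs in no other arc of $F$. Such a set has at most $n$ arcs. Below, $\|\cdot\|$ is the operator norm.

**Lemma 7.** *There is a constant $\kappa$, depending only on $q$, with the following property. If $F$ is private and $Y_\alpha$, $\alpha\in F$, are symmetric $\rho\times\rho$ matrices with $\sum_\alpha Y_\alpha^2\preceq I$, then*
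$$\mathbb E\Big\|\sum_{\alpha\in F}A_\alpha Y_\alpha\Big\|^q\le\rho\,(\kappa L)^q.$$

*Proof.* Put $Z_\alpha=A_\alpha Y_\alpha$. Since $q$ is even, the left side is at most
$$\sum_{(\alpha_1,\dots,\alpha_q)\in F^q}\mathbb E\operatorname{tr}(Z_{\alpha_1}\cdots Z_{\alpha_q}).$$
Suppose that some arc occurs exactly once in a tuple. Since $F$ is private and the scalars $A_\alpha$ commute, Lemma 6(a) bounds this term by $\rho L^qn^{-q}$. All such tuples together contribute at most $\rho L^q$.

For a partition $P$ of $[q]$, let $M_P$ be the sum of $Z_{\alpha_1}\cdots Z_{\alpha_q}$ over the tuples that are constant on each part of $P$. By Möbius inversion, the sum over tuples whose equality pattern is exactly $P$ is a linear combination of the $M_{P'}$ with $P'$ equal to or coarser than $P$. The coefficients depend only on the partitions.

The remaining tuples have patterns without singleton parts, and coarsening preserves this property. It therefore suffices to prove $\|M_P\|\le L^q$ for each such $P$ and each fixed $p$.

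For every part of $P$, introduce a tensor factor with orthonormal basis $u_0$ and $u_\alpha$, $\alpha\in F$. For $l\in[q]$, let $U_{l,\alpha}$ act on the factor of the part containing $l$ as

- $u_0u_\alpha^\top$, if $l$ is the first position of its part;
- $u_\alpha u_0^\top$, if $l$ is the last position;
- $u_\alpha u_\alpha^\top$, otherwise.

It acts as the identity on the other factors. Put $R_l=\sum_\alpha Z_\alpha\otimes U_{l,\alpha}$. Orthogonality forces the arcs within each part to agree, so
$$R_1\cdots R_q=M_P\otimes u_0u_0^\top\otimes\cdots\otimes u_0u_0^\top.$$
In the first two cases $\|R_l\|^2=\|\sum_\alpha Z_\alpha^2\|\le L^2$. In the third, $\|R_l\|=\max_\alpha\|Z_\alpha\|\le L$. Hence $\|M_P\|\le L^q$. ∎

### 4.2. Graph-based model for an arbitrary formulation

Fix a valid formulation of size at most $n^{2-\varepsilon}$. For each test policy $p$, choose an extension $w(p)\in Q$.

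On affine combinations of test policies, the bounds and conditions (1) reduce to $0\le x_s\le1$ for $s\in S$ and $0\le z_i\le1$ for $i\in[m]$. Add these $2(n+m)$ inequalities to the list of constraints. The size is now at most $2n^{2-\varepsilon}$, and in particular every $\rho$ is at most $n$.

**Definition 4.** The *slack functions* of a constraint are the following nonnegative functions of $p$.

- For a convex block, they are the functions $f(\Lambda(w(p)))$, with $f$ affine, that are nonnegative for all $p$.
- For a matrix inequality, they are the functions $\xi^\top V(w(p))\xi$ with $\xi\in\mathbb R^\rho$.

An affine combination $\sum_p\mu_pw(p)$ satisfies a constraint whenever $\sum_p\mu_pv(p)\ge0$ for all its slack functions $v$. For a matrix inequality this is the definition of semidefiniteness. For a convex block, the condition places the image under $\Lambda$ in the convex hull of the points $\Lambda(w(p))$, and this hull lies in $X$.

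The slack functions of one constraint span a space of dimension at most $\rho+1$ in the first case and at most $\rho^2$ in the second. Let $\mathcal V$ be the span of the slack functions of all constraints. Its dimension $D$ satisfies $1\le D\le4n^{2-\varepsilon}\le n^2$. Put $\Gamma=n^{3\eta}$.

**Lemma 8.** *There is a probability distribution $\nu$ with full support on $[m]^k$ such that, for all $v\in\mathcal V$ and all $F$ and $Y_\alpha$ as in Lemma 7 with $\rho\le n$,*
$$
\mathbb E\Big[\Big\|\sum_{\alpha\in F}A_\alpha Y_\alpha\Big\|\,|v|\Big]\le\Gamma\,\mathbb E_\nu|v|. \tag{7}
$$

*Proof.* Fix a basis of $\mathcal V$. Choose points $p^1,\dots,p^D$ that maximize the absolute determinant of its evaluation matrix. Cramer's rule gives $|v(p)|\le\sum_l|v(p^l)|$ for all $v\in\mathcal V$ and all $p$.

Let $\nu$ be the equal mixture of the uniform distributions on $[m]^k$ and on these $D$ points. Then $\mathbb E|v|\le2\mathbb E_\nu|v|$ and $\max|v|\le2D\,\mathbb E_\nu|v|$. For any $f\ge0$, Hölder's inequality gives
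$$
\mathbb E[f|v|]\le(\mathbb Ef^q)^{1/q}(\max|v|)^{1/q}(\mathbb E|v|)^{1-1/q}\le2n^{2/q}(\mathbb Ef^q)^{1/q}\,\mathbb E_\nu|v|.
$$
By Lemma 7, inequality (7) holds with the factor $2\kappa n^{3/q}L\le2\kappa n^{2\eta}\le\Gamma$. ∎

Put $\lambda=n^{-\varepsilon/12}$.

**Definition 5.** A constraint *sees* an arc $\alpha$ if $|\mathbb E[A_\alpha v]|>\lambda\,\mathbb E_\nu v$ for one of its slack functions $v$. The *graph of the constraint* has vertex set $S$. It joins $r$ and $s$ when the constraint sees both $(r,s)$ and $(s,r)$.

A constraint may involve the variables of all scenarios. Its graph is nevertheless small.

**Lemma 9.** *The graph of a convex block of dimension $\rho$, or of a matrix inequality of order $\rho$, has at most $8\rho\,\Gamma^2/\lambda^2$ non-isolated vertices.*

*Proof.* We may assume that the graph has an edge. Take an inclusion-minimal set of edges covering the non-isolated vertices. Each chosen edge has an endpoint that lies on no other chosen edge. Placing that endpoint first gives a private set $F$ of arcs, all seen by the constraint. There are at most $2|F|$ non-isolated vertices, so it suffices to prove $|F|\le4\rho\Gamma^2/\lambda^2$.

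*Convex block.* On the span of its slack functions, define the linear map $\Phi v=(\mathbb E[A_\alpha v])_{\alpha\in F}$. Inequality (7), with scalars $Y_\alpha$, gives $\|\Phi v\|_2\le\Gamma\,\mathbb E_\nu|v|$. Let $\Pi$ be the orthogonal projection onto the range of $\Phi$. By the Cauchy–Schwarz inequality,
$$|\mathbb E[A_\alpha v]|\le\sqrt{\Pi_{\alpha\alpha}}\,\|\Phi v\|_2\le\sqrt{\Pi_{\alpha\alpha}}\;\Gamma\,\mathbb E_\nu|v|.$$
Every $\alpha\in F$ is seen, so $\Pi_{\alpha\alpha}>\lambda^2/\Gamma^2$. Since $\operatorname{tr}\Pi\le\rho+1$, we obtain $|F|\le(\rho+1)\Gamma^2/\lambda^2$.

*Matrix inequality.* Write $V=V(w(p))$. Because $\nu$ has full support, the kernel of $\mathbb E_\nu V$ lies in the kernel of every $V(w(p))$. After removing this kernel and applying a congruence, we may assume $\mathbb E_\nu V=I$. This leaves the slack functions unchanged and does not increase $\rho$.

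For each $\alpha\in F$, choose a unit vector $\xi_\alpha$ and a sign $\theta_\alpha$ with $\theta_\alpha\mathbb E[A_\alpha\,\xi_\alpha^\top V\xi_\alpha]>\lambda$. Put
$$
\tau=\sqrt{|F|/\rho},\qquad B=\tau I+\tau^{-1}\sum_{\alpha\in F}\xi_\alpha\xi_\alpha^\top,\qquad Y_\alpha=\theta_\alpha B^{-1/2}\xi_\alpha\xi_\alpha^\top B^{-1/2}.
$$
Since $\xi_\alpha^\top B^{-1}\xi_\alpha\le1/\tau$, we have
$$\sum_\alpha Y_\alpha^2\preceq B^{-1/2}\Big(\tau^{-1}\sum_\alpha\xi_\alpha\xi_\alpha^\top\Big)B^{-1/2}\preceq I.$$
The function $\operatorname{tr}(BV)$ is nonnegative and belongs to $\mathcal V$. Using $V\succeq0$ and then (7),
$$
\begin{aligned}
\lambda|F|&<\mathbb E\operatorname{tr}\Big[\Big(\sum_\alpha A_\alpha Y_\alpha\Big)B^{1/2}VB^{1/2}\Big]\\
&\le\mathbb E\Big[\Big\|\sum_\alpha A_\alpha Y_\alpha\Big\|\operatorname{tr}(BV)\Big]
\le\Gamma\operatorname{tr}B=2\Gamma\sqrt{\rho|F|}.
\end{aligned}
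$$
Hence $|F|\le4\rho\Gamma^2/\lambda^2$. ∎

### 4.3. Small formulations leave almost all pairs unconstrained

It remains to show that a pair outside these graphs can be separated at almost no cost in observations.

**Theorem 10.** *For every $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$ there is a constant $C$ such that a $\delta$-sample of $n$ scenarios with $d\ge C\ln n$ parameters has the following properties with probability $1-O(1/n)$.*

*(a) Every set of pairs sufficient to enforce non-anticipativity contains all $\binom n2$ pairs.*

*(b) Let $Q$ be the feasible set of any valid formulation of size at most $n^{2-\varepsilon}$. For all but at most $n^{2-\varepsilon/2}$ ordered pairs $r\ne s$, the set $Q$ contains a point at which, for every reading $\pi$,*
$$
(1-x_r)+x_s+\sum_{e\in\Psi(r,s)}z^2_{e,\pi(e,r,s)}\le n^{-\varepsilon/20}. \tag{8}
$$

*(c) Every strong formulation has size greater than $n^{2-\varepsilon}$. This remains true if the right sides of (3) are multiplied by any factor $M$ with $1\le M<n^{\varepsilon/20}$.*

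*Proof.* Assume that the conclusions of Lemma 5 hold.

(a) Given $r\ne s$, trigger in the first period all root events on which they agree. Set $x_r=1$ and all other free decisions to zero. By part 3 of Lemma 5, these events distinguish $r$ from every scenario other than $s$. The policy therefore violates (2) only for the pair $\{r,s\}$.

(b) By Lemma 9, the number of ordered pairs joined in the graph of some constraint is at most
$$
64\,\Gamma^4\lambda^{-4}\sum\rho^2\le128\,n^{12\eta+\varepsilon/3+2-\varepsilon}\le n^{2-\varepsilon/2}.
$$
Fix any other pair $(r,s)$. Write $O=O_{rs}$ and define the signed density $W=|O|+A_{rs}-A_{sr}$. By (6), it has two representations:
$$
W=(|O|-O)+2A_{rs}=(|O|+O)-2A_{sr}. \tag{9}
$$
For a function $f$ of $p$, let
$$\mu(f)=\mathbb E[Wf]+2\lambda\,\mathbb E_\nu f.$$

*Feasibility.* Each constraint fails to see at least one of the arcs $(r,s)$ and $(s,r)$. In the first case, the first representation in (9) gives $\mathbb E[Wv]\ge-2\lambda\mathbb E_\nu v$ for each of its slack functions $v$. In the second case, the second representation gives the same bound. Thus $\mu(v)\ge0$ for every slack function.

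By Lemmas 5 and 6(b) and by (5),
$$\mu(1)\ge\langle|o_i(r,s)|\rangle^k-2/n\ge2^{-k}-2/n\ge2^{-k-1}.$$
Apply $\mu$ to $w(p)$ coordinate by coordinate, and put $\tilde w=\mu(w)/\mu(1)$. This is an affine combination of the points $w(p)$, so it satisfies all equations. By the observation after Definition 4, it satisfies all constraints. Hence $\tilde w\in Q$.

*Value.* The function $x_s$ vanishes where $O<0$, and $1-x_r$ vanishes where $O>0$. Use the first representation in (9) for $x_s$ and the second for $1-x_r$. Lemma 6(b) gives
$$\mu(x_s)\le2/n+2\lambda,\qquad\mu(1-x_r)\le2/n+2\lambda.$$

On test policy $p$, the sum in (8) equals $\zeta(p)=\sum_iz_i(p)$ for every reading, where $i\le m$ ranges over the roots with different results in $r$ and $s$. We have $0\le\zeta\le k$ and $O\zeta=0$. The first representation and Lemma 6(b) give
$$\mu(\zeta)\le2m/n+2\lambda k.$$
The left side of (8) at $\tilde w$ is therefore at most
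$$
2^{k+1}\Big(\frac{2m+4}{n}+2\lambda(k+2)\Big)=O\big(n^{\varepsilon/200-\varepsilon/12}\log n\big)\le n^{-\varepsilon/20}.
$$

(c) Suppose that $Q$ satisfies (3) with its right sides multiplied by $M$. The three terms in (8) are nonnegative on $Q$, so their sum is at least $1/M$ for every pair. If the size is at most $n^{2-\varepsilon}$, this contradicts (b). ∎

**Remark 2.** The left side of (8) is a nonnegative linear cost. Its minimum is 1 over the non-anticipative policies, and also over the pairwise relaxation (3). For almost all pairs, a formulation of size $n^{2-\varepsilon}$ thus has an integrality gap of at least $n^{\varepsilon/20}$ on an objective for which the pairwise relaxation has none.

**Remark 3.** Parts (b) and (c) use validity only for the test policies. These policies observe $O(\log n)$ root events and then make one binary decision. The bound therefore holds in any application in which they are feasible, with the application's constraints and cuts counted in the size. It also holds for the continuous relaxations of models with additional integer variables.

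## 5. Conclusions

The number of constraints needed for non-anticipativity depends on what the model must preserve. Correct integer solutions require only $O(n\log n)$ comparisons per period, for every scenario set and every pattern of gradual realization. The pairwise relaxation can be retained at nearly linear size when there are $o(\log n)$ uncertain parameters. For sampled scenarios with $d/\log n\to\infty$, retaining it requires size $n^{2-o(1)}$. In that regime no linear or semidefinite reformulation improves the exponent of the pairwise model.

The results are asymptotic, and the constant $C$ in Theorem 10 is large. We have not determined the exponent for strong formulations when $d$ is a fixed multiple of $\log n$. We also report no computational study. A natural experiment is to use the sorting model for correctness and to add violated pairwise inequalities as cuts.
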